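# A SIMPLEX ALGORITHM FOR SEPARABLE CONVEX PROGRAMMING: LINEAR CONVERGENCE WITHOUT A FINITENESS ASSUMPTION

Claude

*Autonomous unpublished manuscript*

The known guarantees for the piecewise-linear simplex algorithm restrict the number or the placement of the breakpoints. This paper shows that a change in the ratio test makes such restrictions unnecessary for convergence. The resulting algorithm applies, in exact arithmetic, to any closed proper convex separable objective under linear constraints, from any feasible point at which every term has a subgradient. On a linear program it is Dantzig's method with the lexicographic rule.

Unless the algorithm stops with an optimum or an unbounded ray, its objective values tend to the infimum and its prices converge geometrically, at a ratio that depends on the constraint matrix alone. If the infimum is attained, the objective values converge at the same ratio and the iterates converge to a minimizer. If the slopes of each term are separated by a fixed amount, the algorithm stops after a number of iterations logarithmic in the initial reduced costs. The constants are exponential in the dimensions. By contrast, the two customary ratio tests can stay bounded away from the optimum under every entering rule, even with three variables and one equation.

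*Key words:* Simplex methods, piecewise-linear programming, monotropic programming, jamming, degeneracy, linear convergence.

## 1. Introduction

Fourer's simplex algorithm [6, 7] minimizes a convex separable piecewise-linear (P-L) function subject to linear equations. Its termination rests on the usual argument: the objective falls, and there are only finitely many basic solutions.

Section 5 of [7] examines what happens when the breakpoints are infinite in number. It assumes that no term is finite at a limit of its breakpoints. It then proves termination under further hypotheses: for instance, a closed objective with a nonempty bounded optimal set, or a positive lower bound on the gaps between slopes and between breakpoints. No bound on the number of iterations is given. Fourer observes that unrestricted breakpoints would describe every convex function, and he sets that case aside.

The present paper treats the unrestricted case. It shows that one deterministic simplex algorithm converges on all separable convex programs, and that the finiteness of the linear simplex method has an analogue there. *The number of iterations needed to halve the largest reduced cost is bounded in terms of the constraint matrix alone.* No differentiability, strict convexity, nondegeneracy or boundedness of level sets is assumed.

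### Outline

The rest of this introduction reviews earlier work, fixes terminology and states the algorithm. Its one new element is the ratio test, which stops each moving variable where its slope reaches a nearby dyadic number.

Section 2 shows that the customary ratio tests fail and that the new one is well defined. Section 3 disposes of degeneracy. Section 4 contains the central estimate, which says that the prices can never move by more than a fixed multiple of the current largest reduced cost. A count of basic solutions then gives the geometric rate (Theorem 1).

Section 5 derives the consequences for unboundedness, objective values and iterates (Theorem 2). Section 6 returns to P-L objectives and bounds the number of iterations to exact termination (Theorem 3).

### Earlier work

Zangwill's convex simplex method [18] handles differentiable objectives under a nondegeneracy assumption. Wolfe [17] showed that descent methods under constraints can *jam*, that is, converge to a point that is not optimal. A recent simplex method for infinite-dimensional polytopes [16] excludes the accumulation of pivots by assumption. Coordinate descent converges linearly under smoothness and curvature hypotheses [11], but on general smooth convex functions its iterates need not converge at all [2].

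Separable convex programs can be solved by other means. Rockafellar's fortified descent [14] avoids jamming by using approximate subgradients. Karzanov and McCormick [9] obtain a geometric rate in unimodular spaces by cancelling circuits. Hochbaum and Shanthikumar [8] and Chubanov [3] give scaling methods, and Cui, Li and Miao [4] solve the quadratic case exactly. The bounds of [3, 4, 8, 9] are far smaller than those below, but none of these methods is a descent through adjacent basic solutions of the given program. No convergence theorem of the present generality appears to be known for a method that is.

Several ingredients are borrowed. The frame of the algorithm, including its lexicographic rule and its freedom in choosing the leaving variable, comes from [7]. Rounding slopes to multiples of a power of two is the idea of cost scaling [15]. A threshold on the entering reduced cost is used by Ahuja and Orlin [1], and steps are measured by changes of derivative in [9]. The parameter \(\kappa\) below is a circuit imbalance measure [5].

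### Separable convex programs

The problem is

\[
\text{Minimize } F(x)=\sum_{k=1}^n f_k(x_k)\quad\text{subject to } Ax=b,
\]

where \(A=[a_1,\dots,a_n]\) is \(m\times n\) of rank \(m<n\). Each \(f_k\) is a closed proper convex function on the real line whose domain has more than one point. Any sum of such functions of linear forms, and hence any convex quadratic objective, can be put in this form by adding variables.

The left and right derivatives of \(f_k\) are \(f_k^-\) and \(f_k^+\), and the subdifferential \(\partial f_k(\xi)\) is the set of real numbers between them [13, Sections 23–24]. A *slope* of \(f_k\) is a finite value of \(f_k^-\) or \(f_k^+\). A *breakpoint* is a point of the domain that has no neighborhood on which \(f_k\) is finite and linear. Write

\[
P_k(\tau)=\{\xi:\tau\in\partial f_k(\xi)\}.
\]

This is the set of minimizers of \(f_k(\xi)-\tau\xi\), so it is a closed interval, possibly empty.

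A solution of \(Ax=b\) is *regular* if every \(\partial f_k(x_k)\) is nonempty. The algorithm needs a regular starting point, but this excludes no feasible program. At a relative interior point of the feasible set, any variable that lies at an end of its domain is constant on the feasible set. The point becomes regular once such variables, and any redundant equations, are eliminated.

A *basis* \(B\) is a nonsingular \(m\times m\) submatrix of \(A\). Define

\[
\kappa=\max\{1+\|B^{-1}a_j\|_1 : B\text{ a basis},\ j\text{ nonbasic}\}.
\]

If \(A\) is totally unimodular then \(\kappa\le m+1\).

An *elementary vector* is a nonzero solution of \(Aw=0\) with minimal support. If \(w_k\ne0\), the other columns of the support extend to a basis that excludes \(k\). Therefore

\[
\|w\|_1\le\kappa|w_k|\quad\text{whenever } w_k\neq0. \tag{1.1}
\]

Every nonzero solution of \(Av=0\) is a sum of elementary vectors \(w\) that *conform* to it, meaning that \(w_jv_j>0\) whenever \(w_j\ne0\) [12].

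### Basic solutions

To resolve degeneracy, each variable is given a vector value \(X_k=(x_k,\eta_k)\), with a *tail* \(\eta_k\in\mathbb R^m\). These values are ordered lexicographically by \(\prec\).

Define \(\partial f_k(X_k)\) to be \(\partial f_k(x_k)\) if the tail is zero. If the tail is positive it is \(\{f_k^+(x_k)\}\), and if negative it is \(\{f_k^-(x_k)\}\); in these two cases the set is empty when the derivative is infinite. Convexity gives

\[
X_k\prec X_k',\quad c\in\partial f_k(X_k),\quad c'\in\partial f_k(X'_k)\quad\Longrightarrow\quad c\le c'. \tag{1.2}
\]

The same inequality holds if infinite one-sided derivatives are admitted.

A *state* consists of a basis \(B\) and a matrix \(X\) with rows \(X_k\), such that:

- \(AX=[b,V]\), for a fixed nonsingular \(m\times m\) matrix \(V\);
- the nonbasic tails are zero;
- every \(\partial f_k(X_k)\) is nonempty.

The basic tails are the rows of \(B^{-1}V\). They are linearly independent, so each basic variable has a unique slope. A state is determined by its basis and its nonbasic values.

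Any regular point and any basis yield a state. Take \(V=B\,\mathrm{diag}(\pm1)\), with each sign pointing to a side on which the derivative is finite. Initial nonbasic values that are not breakpoints play the part of the artificial breakpoints of [7, Section 4]. Every nonbasic value assigned later is a true breakpoint.

### A simplex algorithm for separable convex programs

Fix \(\lambda\in(0,1]\) and put \(K=\kappa/\lambda\). An iteration from the state \((B,X)\) has the following steps.

(1) **Solve** \(\pi B=c_B\), where \(c_i\) is the element of \(\partial f_i(X_i)\) for each basic \(i\).

(2) **Test for optimality.** For each nonbasic \(j\), let \(c_j\) be the point of \(\partial f_j(x_j)\) nearest to \(\pi a_j\). Form the reduced costs \(d=c-\pi A\), and let \(\rho=\|d\|_\infty\). If \(\rho=0\), stop.

(3) **Select an entering variable** \(p\) with \(|d_p|\ge\lambda\rho\).

(4) **Solve** \(Az=0\), with \(z_p=-\operatorname{sign}d_p\) and with \(z_j=0\) for the other nonbasic \(j\). Call \(k\) *moving* if \(z_k\ne0\).

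(5) **Set targets and test for unboundedness.** For each moving \(k\), let \(\delta_k\) be the largest integer power of two such that
\[
\delta_k|z_k|\le\frac{|d_p|}{2(m+1)}.
\]
The *target* \(\tau_k\) is the first multiple of \(\delta_k\) strictly beyond \(c_k\) in the direction of \(z_k\). If every \(P_k(\tau_k)\) is empty, stop.

(6) **Select a leaving variable.** For each nonempty \(P_k(\tau_k)\), let \(\gamma_k\) be its point nearest to \(x_k\). Let \(\Theta\) be the lexicographically least of the ratios \(((\gamma_k,0)-X_k)/z_k\), attained at \(k=q\).

(7) **Update the solution.** Reset \(X_k\leftarrow X_k+z_k\Theta\) for all \(k\).

(8) **Change the basis.** If \(q\ne p\), replace \(a_q\) by \(a_p\).

Dantzig's entering rule is the case \(\lambda=1\), and the steepest-edge rule satisfies step (3) with \(\lambda=1/\kappa\). For either rule \(K\) depends only on \(A\).

Arithmetic is exact. The objective is consulted only for one-sided derivatives and for the points \(\gamma_k\). For a P-L term, finding \(\gamma_k\) is a search in the sequence of slopes. For a linear term with bounds, \(\gamma_k\) is the bound being approached, so step (6) reduces to the ordinary lexicographic ratio test.

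Iterations are numbered from 0. The quantities at iteration \(t\) are written \(X^t,x^t,\pi^t,c^t,d^t\) and \(\rho_t\).

## 2. The ratio test

Two ways of ending a step are customary. The *minimum-ratio* test stops at the first breakpoint that a moving variable meets. The *full-step* test continues to the minimum of the objective along the ray. In both, the leaving variable must lie at a breakpoint. This section shows that neither test suffices, and then verifies the basic properties of steps (5) and (6).

### Failure of the customary tests

Consider programs of the following form, where \(g\) is even and \(f(0)=g(0)=0\):

\[
\text{Minimize } f(x_1)+f(x_2)+g(x_3)\quad\text{subject to } x_1-x_2-x_3=0. \tag{2.1}
\]

**Property 1.** *Under either customary test, and every entering rule, the following hold.*

(a) *There is a program (2.1), whose breakpoints accumulate only at zero, and a start from which the objective remains positive forever although the minimum is \(-2\).*

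(b) *There is a program (2.1), with integer slopes and breakpoints, that has for each integer \(J\ge1\) a start with \(\rho=4J+3\) from which at least \(J\) iterations are needed.*

**Proof.** Suppose that \(f\) has slope \(\alpha_j\) on \([\xi_j,\xi_{j+1}]\), that \(g\) has slope \(\beta_j\) on a neighborhood of \(\omega_j=\xi_{j+1}-\xi_j\), and that \(0<\alpha_{j-1}<\beta_j<\alpha_j\). Let \(E_j\) denote either basic solution in which \(x_3\) is basic and \(\{x_1,x_2\}=\{\xi_{j+1},\xi_j\}\). By symmetry take \(x_1=\xi_{j+1}\).

Raising \(x_1\), raising \(x_2\) and lowering \(x_2\) change the objective at the rates
\[
\alpha_{j+1}+\beta_j,\qquad \alpha_j-\beta_j,\qquad \beta_j-\alpha_{j-1}.
\]
All are positive, so every entering rule must lower \(x_1\). Just before \(x_1\) reaches \(\xi_{j-1}\) the rate is \(\beta_{j-1}-\alpha_{j-1}<0\). Just after, it is \(\beta_{j-1}-\alpha_{j-2}>0\). At that point \(x_3=-\omega_{j-1}\) is not a breakpoint. Thus the full step leads from \(E_j\) to \(E_{j-1}\).

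For (a), let \(j\) range over all integers, with
\[
\xi_j=2^j,\qquad\alpha_j=1+2\cdot4^j,\qquad\beta_j=1+4^j .
\]
Give \(g\) the slope \(\beta_j\) on \([3\cdot2^{j-2},3\cdot2^{j-1}]\). Give \(f\) the slope 1 on \([-1,0]\) and the value \(+\infty\) below \(-1\). The minimum is \(-2\), at \(x_1=x_2=-1\).

From \(E_0\), full steps visit \(E_{-1},E_{-2},\dots\). Minimum-ratio steps never carry a variable past a breakpoint, so they too keep \(x_1\) and \(x_2\) positive. In both cases the objective stays positive.

For (b), let \(j\ge0\), with \(\xi_j=j^2\), \(\alpha_j=2j+2\) and \(\beta_j=2j+1\). Give \(g\) the slope \(\beta_j\) on \([2j,2j+2]\), and give \(f\) the domain \([0,\infty)\). The only optimum is \(x=0\). At \(E_J\), \(\rho=\alpha_J+\beta_J=4J+3\). Full steps visit the nonoptimal points \(E_J,\dots,E_1\), while minimum-ratio steps move \(x_1\) through at most one interval at a time. □

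### Validity of the dyadic test

**Property 2.** *If an iteration stops in step (2), then \(x\) is optimal. If it stops in step (5), then \(F(x+\theta z)\le F(x)-\theta|d_p|/2\) for all \(\theta\ge0\).*

*Otherwise \(\Theta\succ0\), the point \(\gamma_q\) is a breakpoint, and the iteration produces a state \((B',X')\). There are subgradients \(\hat c_k\in\partial f_k(X'_k)\), lying between \(c_k\) and \(\tau_k\) for moving \(k\), such that*

\[
\hat cz\le-\frac{\rho}{2K}\|z\|_1. \tag{2.2}
\]

*Consequently*

\[
F(x)-F(x')\ge\frac{\rho}{2K}\|x'-x\|_1. \tag{2.3}
\]

**Proof.** If \(\rho=0\) then \(\pi A\) is a subgradient of \(F\) at \(x\), so \(x\) is optimal. Otherwise \(cz=dz=-|d_p|\). At most \(m+1\) variables move, so

\[
\sum_{k\text{ moving}}\tau_kz_k\le-|d_p|+\sum_{k\text{ moving}}\delta_k|z_k|\le-\frac{|d_p|}{2}\le-\frac{\rho}{2K}\|z\|_1. \tag{2.4}
\]

Consider a moving \(k\) with \(z_k>0\); the other sign is symmetric. Then \(\tau_k>c_k\in\partial f_k(x_k)\).

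If \(P_k(\tau_k)\) is empty, the closed convex function \(f_k(\xi)-\tau_k\xi\) has no minimizer. To the left of \(x_k\) it exceeds its value at \(x_k\), so it must be finite and decreasing on \([x_k,\infty)\). Hence all slopes of \(f_k\) there are less than \(\tau_k\). With (2.4), this proves the assertion about step (5).

If \(P_k(\tau_k)\) is nonempty, it lies in \([x_k,\infty)\) and \(\gamma_k\) is its least point. So \(f_k\) is not linear near \(\gamma_k\), and \(\gamma_k\) is a breakpoint. Suppose that \(\gamma_k=x_k\). Then \(f_k^+(x_k)\ge\tau_k>c_k\). This excludes \(k=p\), because \(c_p=f_p^+(x_p)\) when \(z_p>0\). Thus \(k\) is basic and has a negative tail. In every case \(X_k\prec(\gamma_k,0)\), and so \(\Theta\succ0\).

The ratios in step (6) are distinct, since the basic tails are independent and the tail of \(p\) is zero. The matrix \(B'\) is nonsingular because \(z_q\neq0\). Also \(AX'=AX\), and \(X'_q=(\gamma_q,0)\), so the new nonbasic tails vanish.

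Put \(\hat c_q=\tau_q\), and put \(\hat c_k=c_k\) for nonmoving \(k\). Any other \(k\) is basic in \(B'\), so its tail is nonzero. If \(z_k>0\), then \(X_k\prec X'_k\), and \(X_k'\prec(\gamma_k,0)\) when \(\gamma_k\) exists. By (1.2) and the preceding paragraphs, the one-sided derivative selected by \(X'_k\) lies between \(c_k\) and \(\tau_k\). The same holds if \(z_k<0\). This derivative is therefore finite; call it \(\hat c_k\).

Thus \((B',X')\) is a state. Inequality (2.2) follows from (2.4), and (2.3) follows from the subgradient inequality at \(x'\). □

The objective is still decreasing when the step ends. On the P-L programs of [7], therefore, every completed iteration is one that Fourer's algorithm permits.

## 3. Degeneracy

In a degenerate iteration only the tails change, and (2.3) says nothing. The estimates of the next section require strict descent at every step. A real perturbation of \(b\) would not reproduce the same iterations, because breakpoints may be dense. Instead, any finite stretch of iterations is reproduced by an auxiliary objective.

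**Property 3.** *Let \(X^0,\dots,X^T\) belong to consecutive states, and choose any \(v_k^t\in\partial f_k(X_k^t)\). There exist \(y^0,\dots,y^T\in\mathbb R^n\), with \(Ay^t\) independent of \(t\), and a finite convex function \(\Phi\), such that:*

(a) *\(y_k^t-y_k^u\) has the lexicographic sign of \(X_k^t-X_k^u\), for all \(k,t,u\);*

(b) *\(v^t\) is a subgradient of \(\Phi\) at \(y^t\);*

(c) *for \(t<T\),*
\[
\Phi(y^t)-\Phi(y^{t+1})\ge\frac{\rho_t}{2K}\|y^{t+1}-y^t\|_1>0.
\]

*In particular, no state is repeated.*

**Proof.** Let \(e=(1,\varepsilon,\dots,\varepsilon^m)^{\mathsf T}\) and \(y^t=X^te\). Then \(Ay^t=[b,V]e\). For small \(\varepsilon>0\), the finitely many sign conditions in (a) hold, and each \(\theta_t=\Theta^te\) is positive. Moreover \(y^{t+1}-y^t=\theta_tz^t\).

Fix \(k\), and consider the finitely many pairs \((y_k^t,v_k^t)\) and \((y_k^{t+1},\hat c_k^t)\). By (a) and (1.2), a pair with a smaller first entry never has a larger second entry. Hence the pairs lie on the graph of a nondecreasing step function, with its jumps filled in. An integral \(\varphi_k\) of this function is convex, and has each second entry as a subgradient at the corresponding first entry.

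Let \(\Phi(y)=\sum_k\varphi_k(y_k)\). Then (b) holds. The subgradient inequality at \(y^{t+1}\) gives \(\Phi(y^t)-\Phi(y^{t+1})\ge-\theta_t\hat c^tz^t\), and (c) follows from (2.2). □

## 4. Stability of the prices

While \(\rho\) stays above a given level, the targets are multiples of a fixed power of two. To count the states that can be visited, it remains to confine the targets to a bounded range.

Descent of the objective does not do this, since a very steep piece may be so short that it costs almost nothing. This section shows instead that the slopes can rise through only a bounded number of orders of magnitude, because each order requires a different variable or direction.

### Local estimates

Choose any iteration with \(\rho>0\), and for the moment number it 0. Slopes will be measured from its prices, as in the canonical objective of [7, Section 3]. Let \(s_k^t\) be the element of least absolute value in \(\partial f_k(X_k^t)-\pi^0a_k\), and let
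\[
L_t=\|s^t\|_\infty .
\]
Thus \(s^0=d^0\) and \(L_0=\rho_0\).

**Property 4.** *At every iteration \(t\ge0\):*

(a) *\(\rho_t\le KL_t\) and \(\|(\pi^t-\pi^0)A\|_\infty\le KL_t\).*

(b) *Every target satisfies \(|\tau_k-\pi^0a_k|\le2KL_t\). If the iteration is completed, then \(L_{t+1}\le2KL_t\).*

(c) *If \(L_t\ge2K\rho_0\), then \(\rho_t\ge L_t/(2K)\).*

**Proof.** (a) For the current basis, \((\pi^t-\pi^0)B=s_B^t\). For nonbasic \(j\) it follows that \(|(\pi^t-\pi^0)a_j|\le L_t\|B^{-1}a_j\|_1\). Hence
\[
|d_j^t|\le|s_j^t|+|(\pi^t-\pi^0)a_j|\le L_t\bigl(1+\|B^{-1}a_j\|_1\bigr). \tag{4.1}
\]
Both bounds follow from the definition of \(\kappa\).

(b) For basic \(k\), \(c_k^t-\pi^0a_k=s_k^t\). The slope \(c_p^t\) lies between \(\pi^0a_p+s_p^t\) and \(\pi^ta_p\). Thus \(|c_k^t-\pi^0a_k|\le KL_t\) for every moving \(k\).

The direction \(z\) is elementary, so (4.1) and (1.1) give
\[
|d_p^t|\le L_t\|z\|_1\le\kappa L_t|z_k|.
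\]
Hence \(\delta_k\le KL_t\), which gives the bound on \(\tau_k\). The same bound then holds for \(\hat c_k\), and therefore \(|s_k^{t+1}|\le 2KL_t\). For nonmoving \(k\), \(s_k^{t+1}=s_k^t\).

(c) Suppose that \(s_k^t=L_t\); the case \(s_k^t=-L_t\) is symmetric. Since \(s_k^t>s_k^0\), the values \(X_k^t\) and \(X_k^0\) differ, and by (1.2), \(X_k^t\succ X_k^0\). Take \(y^0\) and \(y^t\) from Property 3. Some elementary vector \(w\) conforms to \(y^t-y^0\) and has \(w_k>0\).

By (1.2), \((c_j^t-c_j^0)w_j\ge0\) for every \(j\). Therefore
\[
(c_j^t-\pi^0a_j)w_j\ge d_j^0w_j\ge-\rho_0|w_j|.
\]
For \(j=k\) the definition of \(s_k^t\) gives \(c_k^t-\pi^0a_k\ge L_t\). Since \(Aw=0\),
\[
\rho_t\|w\|_1\ge d^tw=(c^t-\pi^0A)w\ge L_tw_k-\rho_0\|w\|_1 .
\]
By (1.1), \(\rho_t\ge L_t/K-\rho_0\ge L_t/(2K)\). □

### A global estimate

Define

\[
M=16nK^3,\qquad C=M^{2n+1},\qquad N=\binom nm(35nKC)^{\,n-m}. \tag{4.2}
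\]

These numbers do not depend on \(b\), on the objective, or on the starting point.

**Property 5.** *If iteration \(u\) is reached and \(t\le u\), then*
\[
\rho_u\le C\rho_t,\qquad\|(\pi^u-\pi^t)A\|_\infty\le C\rho_t ,
\]
*and every target of iteration \(u\) satisfies \(|\tau_k-\pi^ta_k|\le C\rho_t\).*

**Proof.** If \(\rho_t=0\) then \(u=t\) and there is nothing to prove. Otherwise renumber so that the earlier iteration is 0. By Property 4(a) and (b), it suffices to show that \(L_T<4K^2M^{2n}\rho_0\) for all \(T\), because \(8K^3M^{2n}\le C\).

Suppose that this fails at some \(T\). Set
\[
R_j=2K\rho_0M^j,\qquad j=0,\dots,2n,
\]
so that \(L_T\ge2KR_j\) for each \(j\). Let \(t_j\) be the least index such that \(L_t\ge R_j\) for all \(t\) from \(t_j\) to \(T\). Then \(t_0\le\dots\le t_{2n}\). Since \(L_0<R_j\), the index \(t_j\) is positive, and Property 4(b) gives
\[
L_{t_j}<2KR_j . \tag{4.3}
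\]
In particular \(t_j<T\).

Apply Property 3 with \(v^t=\pi^0A+s^t\). Define the displacement and the descent that remain after iteration \(t_j\):
\[
w^j=y^{t_j}-y^T,\qquad D_j=\Phi(y^{t_j})-\Phi(y^T).
\]
By Property 3(c),
\[
D_0\ge D_1\ge\dots\ge D_{2n}>0. \tag{4.4}
\]

From \(t_j\) to \(T\), Property 4(c) gives \(\rho_t\ge R_j/(2K)\). Summing Property 3(c) over these iterations bounds \(D_j\) below. Property 3(b) and \(Aw^j=0\) bound it above:
\[
\frac{R_j}{4K^2}\|w^j\|_1\le D_j\le s^{t_j}w^j. \tag{4.5}
\]

By the left inequality, the variables with \(|s_k^{t_j}|\le R_j/(8K^2)\) contribute at most \(D_j/2\) to the product on the right. Some other variable \(k\) must therefore contribute at least \(D_j/(2n)\). For this \(k\), the numbers \(s_k^{t_j}\) and \(w_k^j\) have the same sign, and by (4.3),
\[
|s_k^{t_j}|>\frac{R_j}{8K^2},\qquad|w_k^j|>\frac{D_j}{4nKR_j}. \tag{4.6}
\]

Label \(j\) with this variable and this sign. There are \(2n+1\) indices and only \(2n\) labels, so two indices \(i<j\) share a label. Suppose that its sign is positive, the other case being symmetric. By (4.6), the inequality \(R_j\ge MR_i\), and (4.3),
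\[
s_k^{t_j}>\frac{MR_i}{8K^2}\ge2KR_i>s_k^{t_i}.
\]
By (1.2) and Property 3(a), \(y_k^{t_j}\ge y_k^{t_i}\). Hence \(w_k^j\ge w_k^i>0\). Now (4.5) for \(j\) and (4.6) for \(i\) yield
\[
D_j\ge\frac{R_j}{4K^2}\,w_k^i>\frac{MR_i}{4K^2}\cdot\frac{D_i}{4nKR_i}=D_i,
\]
which contradicts (4.4). □

### The rate of convergence

Divide the iterations into *phases*. The first phase begins at iteration 0. A phase that begins at iteration \(t\) has *level* \(r=\rho_t\), and the next phase begins at the first later iteration with \(\rho\le r/2\). Phases are a device of the analysis; the algorithm takes no notice of them.

**Property 6.** *A phase contains at most \(N\) iterations.*

**Proof.** Let the phase begin at iteration \(t\). If its level is zero it has one iteration, so let the level be \(r>0\). Throughout the phase,
\[
\delta_k>\frac{|d_p|}{4(m+1)|z_k|}\ge\frac{\rho}{4nK}>\frac r{8nK}.
\]
Each \(\delta_k\) is a power of two. All targets in the phase are thus multiples of the least power of two that exceeds \(r/(8nK)\). By Property 5, those for variable \(k\) lie within \(Cr\) of \(\pi^ta_k\). So there are at most \(16nKC+1\) of them.

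Whenever \(k\) is nonbasic during the phase, its value is either \(x_k^t\) or an endpoint of \(P_k(\tau)\) for one of these targets \(\tau\). This allows at most \(32nKC+3\le35nKC\) values. A state is determined by its basis and its nonbasic values, so at most \(N\) states are possible. By Property 3 none is repeated. □

**Theorem 1.** *Apply the algorithm to any closed proper convex separable objective, from a regular starting point. With \(C\) and \(N\) as in (4.2), all iterations \(t\le u\) that are reached satisfy*
\[
\rho_t\le C\rho_0\,2^{-\lfloor t/N\rfloor},\qquad
\|(\pi^u-\pi^t)A\|_\infty\le2C\rho_0\,2^{-\lfloor t/N\rfloor}.
\]

**Proof.** By Property 6, at least \(\lfloor t/N\rfloor\) phases precede the one that contains iteration \(t\). The level of that phase is therefore at most \(\rho_02^{-\lfloor t/N\rfloor}\). Apply Property 5 from its first iteration to both \(t\) and \(u\). □

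The bound \(N\) is of size \((2nK)^{O(n^2)}\). Like the number of bases in the linear case, it is a guarantee of uniformity and makes no claim of efficiency. For \(\lambda=1\) the algorithm includes Dantzig's method, which can take exponentially many iterations [10].

Some condition on the entering variable is also necessary. Minimize \(x_1^2+x_2^2\) subject to \(x_3=0\), starting from \((1,1,0)\). If step (3) is replaced by the least-index rule, then \(x_1\) is reduced forever and \(x_2\) never moves.

## 5. Convergence

Theorem 1 concerns only prices and reduced costs. Separability allows it to be carried over to the objective and the iterates, one term at a time.

Let \(F^*\ge-\infty\) be the infimum of the program, and put \(Q=1+\log_2(16KC)\). The level of a phase is at most half that of its predecessor, so

\[
\text{a positive number lies in }\Bigl(\frac r{8K},\,2Cr\Bigr]\text{ for at most }Q\text{ phase levels }r. \tag{5.1}
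\]

**Theorem 2.** *Under the hypotheses of Theorem 1, the following hold.*

(a) *The algorithm stops in step (5) if and only if \(F\) decreases at least linearly along some feasible ray.*

(b) *If the algorithm never stops, then \(\pi^t\) converges to a vector \(\pi^*\), and*
\[
\lim_{t\to\infty}F(x^t)=F^*=\pi^*b+\sum_k\inf_\xi\,\{f_k(\xi)-(\pi^*a_k)\xi\}.
\]

(c) *If the algorithm never stops and \(F^*\) is attained, then \(x^t\) converges to a minimizer. Moreover there is a finite \(\ell\), depending on the program and the start, such that*
\[
F(x^t)-F^*\le3C\ell\rho_0\,2^{-\lfloor t/N\rfloor},\qquad
\sum_{t\ge0}\|x^{t+1}-x^t\|_1\le16KCQ\,\ell .
\]

**Proof.** (a) Property 2 shows that a stop in step (5) supplies such a ray. Conversely, suppose that \(x\) is feasible, \(Aw=0\), \(w\ne0\) and \(\mu>0\), with
\[
F(x+\theta w)\le F(x)-\mu\theta\|w\|_1\quad\text{for all }\theta\ge0.
\]
Since \(c^t\) is a subgradient of \(F\), letting \(\theta\to\infty\) in the subgradient inequality gives \(d^tw=c^tw\le-\mu\|w\|_1\). Hence \(\rho_t\ge\mu\) at every iteration. By Theorem 1 the algorithm stops, and it cannot do so in step (2).

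(b) The sequence \(\pi^tA\) is Cauchy by Theorem 1, and \(A\) has full row rank. So \(\pi^t\) has a limit \(\pi^*\). Define
\[
h_k(\xi)=f_k(\xi)-(\pi^*a_k)\xi,\qquad e^t=c^t-\pi^*A .
\]
Then \(e_k^t\in\partial h_k(x_k^t)\), and \(e^t=d^t+(\pi^t-\pi^*)A\). Property 5 and Theorem 1 give, respectively,
\[
\|e^t\|_\infty\le2C\rho_t,\qquad\|e^t\|_\infty\le3C\rho_0\,2^{-\lfloor t/N\rfloor}. \tag{5.2}
\]

For any \(\xi\) in the domain of \(h_k\),
\[
h_k(x_k^t)\le h_k(\xi)+e_k^t(x_k^t-\xi). \tag{5.3}
\]
Along a subsequence on which \(x_k^t\) is bounded, the last term tends to zero. Along one on which \(x_k^t\to+\infty\), monotonicity and \(e_k^t\to0\) force \(e_k^t\le0\), so the last term is eventually nonpositive. The case \(x_k^t\to-\infty\) is symmetric. Every subsequence contains one of these three kinds, and so \(h_k(x_k^t)\to\inf h_k\).

On the solutions of \(Ax=b\), \(F(x)=\pi^*b+\sum_kh_k(x_k)\). Therefore
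\[
F^*\le\lim_{t\to\infty}F(x^t)=\pi^*b+\sum_k\inf h_k\le F^*.
\]

(c) By (b), the components of an optimal solution minimize the respective \(h_k\). Subtract constants so that \(\min h_k=0\). Then \(F(x^t)-F^*=\sum_kh_k(x_k^t)\). Let
\[
I_k=\{\xi:0<h_k(\xi)\le F(x^0)-F^*\}.
\]
This set is bounded, since a convex function grows at least linearly once it has risen above its minimum. Let \(\ell\) be the sum of the lengths of the sets \(I_k\).

The points strictly between \(x_k^t\) and the nearest minimizer of \(h_k\) belong to \(I_k\). Take that minimizer as \(\xi\) in (5.3) and sum over \(k\). This gives \(F(x^t)-F^*\le\ell\|e^t\|_\infty\), and the first bound follows from (5.2).

For the second bound, consider a phase of level \(r\). Let it begin at iteration \(t\), let the next phase begin at \(u\), and let \(\Lambda\) be the length, in the 1-norm, of the path from \(x^t\) to \(x^u\). By (2.3),
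\[
\frac{r\Lambda}{4K}\le\sum_k\bigl(h_k(x_k^t)-h_k(x_k^u)\bigr).
\]

On the way from \(x_k^t\) to \(x_k^u\), the function \(h_k\) decreases only at points between \(x_k^t\) and its minimizers. These points lie in \(I_k\), and there \(|h_k'|\le|e_k^t|\le2Cr\) almost everywhere. Let \(\ell(r)\) be the total length, summed over \(k\), of the parts of \(I_k\) on which \(r/(8K)<|h_k'|\le2Cr\). Integrating the derivatives gives
\[
\frac{r\Lambda}{4K}\le\frac{r\Lambda}{8K}+2Cr\,\ell(r).
\]
Thus \(\Lambda\le16KC\,\ell(r)\). By (5.1), the sum of \(\ell(r)\) over all phases is at most \(Q\ell\), which proves the second bound.

The sequence \(x^t\) therefore converges. Its limit is a minimizer, by (b) and the closedness of \(F\). □

Part (a) meets a difficulty noted in [7], where the test for unboundedness recognizes only rays that cross no breakpoints. Step (5) may recognize a ray that crosses infinitely many. Part (b) covers the remaining cases in which there is no optimum: a finite infimum that is not attained, and unboundedness at a sublinear rate.

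## 6. Finiteness

For P-L objectives, the geometric rate becomes a bound on the number of iterations to exact termination. The first result of this section gives two such bounds, neither of which places a separate condition on the breakpoints. The second result concerns arbitrary pivot rules.

### Bounds on the number of iterations

**Theorem 3.** *Under the hypotheses of Theorem 1, the algorithm stops in each of the following cases.*

(a) *If the terms have \(S<\infty\) slopes altogether, there are at most \(NQS+1\) iterations.*

(b) *If distinct slopes of each term differ by at least \(\sigma>0\), the number of iterations is at most*
\[
N\Bigl(nQ+1+\max\Bigl\{0,\ \log_2\frac{4C\rho_0}{\sigma}\Bigr\}\Bigr)+1 .
\]

**Proof.** Fix any iteration \(u\) that is reached. Consider a phase of level \(r>0\) that begins at \(t\le u\). At iteration \(t\),
\[
|(c^t-\pi^uA)z|=|d_p^t|\ge r\|z\|_1/K .
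\]
So some moving \(k\) has \(|c_k^t-\pi^ua_k|\ge r/K\). By Property 5, the same quantity is at most \(r+Cr\le2Cr\). Because \(k\) is basic or entering, \(c_k^t\) is a slope of \(f_k\). Charge the phase to this slope of this term. By (5.1), no slope is charged more than \(Q\) times.

In case (a) there are consequently at most \(QS\) such phases.

In case (b), at most \(1+\max\{0,\log_2(4C\rho_0/\sigma)\}\) phases have level at least \(\sigma/(4C)\). Every other phase of positive level is charged to a slope at distance less than \(\sigma/2\) from \(\pi^ua_k\). Each term has at most one such slope, so these phases number at most \(nQ\).

Neither count depends on \(u\). Each phase has at most \(N\) iterations, and at most one iteration has \(\rho=0\). □

For a fixed matrix, the bound in (a) is linear in \(S\), although the number of basic solutions may grow like \(S^{n-m}\).

Case (b) should be compared with Property 14 of [7]. That result holds for any noncycling rule, but it also requires separated breakpoints and it gives no bound. On the program of Property 1(b), the dyadic test needs \(O(1+\log J)\) iterations, while both customary tests need at least \(J\).

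### Termination under other rules

When the breakpoints obey the assumptions of [7], the optimal prices also show that boundedness of the optimal set can be dropped from Property 12 of that paper.

**Property 7.** *Suppose that each \(f_k\) is closed and is infinite at every finite limit point of its breakpoints. If the minimum is attained, then every noncycling version of the P-L simplex algorithm stops.*

**Proof.** Each term is piecewise-linear near every point of its domain, so all feasible points are regular. Run the algorithm of Section 1 from any of them. It either stops in step (2) or falls under Theorem 2(b). In both cases there are prices \(\pi^*\) for which every \(h_k\) attains its minimum and
\[
F(x)-F^*=\sum_k\bigl(h_k(x_k)-\min h_k\bigr)
\]
on the feasible set.

A descent method started at \(x^0\) therefore keeps each \(x_k\) in the closed interval where \(h_k-\min h_k\le F(x^0)-F^*\). The interior of the set of minimizers of \(h_k\) contains no breakpoint. The rest of the interval is a compact subset of the domain, and so by hypothesis it contains only finitely many breakpoints. Only finitely many basic solutions can thus be reached. □
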